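\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PRA}{\mathbb{P}_{\mathrm{RA}}}
\newcommand{\Pint}{\mathbb{P}^{\circ}_{\mathrm{RA}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Sufficient and Necessary Barrier-like Conditions for Stochastic Reach-Avoid Verification with a Strict Margin: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
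\maketitle

\begin{abstract}
This paper gives an elementary proof of a recent theorem of Xue on infinite-horizon reach-avoid verification of stochastic differential equations (SDEs). The theorem concerns locally Lipschitz, uniformly elliptic SDEs with a bounded open safe set, compact target and initial sets, and smooth safe and target boundaries. It states that a barrier-like condition certifies a lower bound on the reach-avoid probability, and that some polynomial satisfies the condition strictly whenever the bound holds strictly on the initial set. The original proof rests on Schauder's theory of the Dirichlet problem. Ours solves no partial differential equation. We take a sup-convolution of a discounted value function, mollify it, and verify the condition by comparing two solutions driven by the same noise. The value function need only be measurable. Ellipticity and boundary smoothness serve only to show that a trajectory touching the target enters its interior. Without these two hypotheses, the same proof shows that a strict polynomial barrier function exists if and only if the probability of safely reaching the interior of the target exceeds the threshold at every initial state. We also record the consequence for sum-of-squares (SOS) programs and give two examples.
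\end{abstract}

\section{Introduction}
\label{sec:int}

A reach-avoid specification asks a system to arrive at a target set before it leaves a safe set. For a system modeled by a stochastic differential equation (SDE), verifying the specification means bounding the probability of this event from below. Barrier functions reduce this task to a few pointwise inequalities, which can be checked by convex optimization when the data are polynomial.

The converse question is whether a barrier function exists whenever the specification holds. Xue \cite[Theorem~1]{xue} answered it affirmatively for uniformly elliptic SDEs on bounded smooth domains, provided that the probability exceeds the threshold strictly. That proof identifies a discounted value function with the solution of a Dirichlet problem that is $C^{2,\gamma}$ up to the boundary. It then extends this solution across the boundary and approximates it by polynomials. The difficulty lies in the existence of the solution, which is taken from \cite[Theorem~6.14]{gt} and depends on the interior and boundary Schauder estimates.

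In this paper, we show that this regularity theory is unnecessary. A barrier function has to satisfy only an inequality, and there is an explicit way to smooth a value function that preserves the inequality. Mollification averages translates of a function, so it suffices to make all small translates satisfy the inequality. A single sup-convolution achieves this, by a mean-square estimate that follows from Gronwall's inequality.

Our contributions are the following.
\begin{enumerate}
\item We prove both directions of \cite[Theorem~1]{xue} under its original hypotheses, using only the textbook facts listed in Section~\ref{sec:pre}. We need no solvability or regularity theorem for elliptic equations, no maximum principle and no extension theorem. Nor do we use viscosity solutions, stochastic control or duality in their place.
\item The same proof covers every locally Lipschitz SDE with a bounded open safe set and compact target and initial sets. In this generality, strict polynomial barrier functions characterize strict lower bounds on the probability of safely reaching the \emph{interior} of the target.
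\end{enumerate}

\subsection*{Related Work}

Barrier functions for SDEs go back to Prajna, Jadbabaie and Pappas \cite{prajna}. Converse reach-avoid theorems in discrete time appear in \cite{xueong,xuedt}, and certificates for almost-sure properties of SDEs appear in \cite{kms,kmms}.

The closest work is \cite{xue}, which contains the only earlier proof of the theorem that we know of. We keep three of its ideas: using a discounted value function, covering the initial set by finitely many neighborhoods, and subtracting a constant before approximating by polynomials. Henrion, Junca and Velasco \cite{hjv} had earlier obtained polynomial bounds for exit problems by approximating a classical solution, and \cite{xuefh} does so for finite-horizon safety. All three arguments use uniform ellipticity and a classical solution of a boundary value problem.

Our smoothing step adapts known ideas from the theory of Hamilton--Jacobi--Bellman equations. Fleming and Vermes \cite{fv} represented value functions as envelopes of smooth subsolutions. Mollifying a function whose small translates are all subsolutions is Krylov's method of shaking the coefficients \cite{krylov}; see also Barles and Jakobsen \cite{bj}. In those works, that function comes from an auxiliary control problem or its Bellman equation. Regularization by sup-convolution comes from Lasry and Lions \cite{ll}, and it is commonly followed by mollification in viscosity theory \cite{ishii,bc}. Trading a small exponent for a small discount rate is familiar from H\"older estimates for discounted value functions \cite{bcd}. What we add is a sup-convolution that yields Krylov's property directly for the reach-avoid problem, together with a short probabilistic verification.

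\medskip
\noindent\textbf{Notations.}
The interior, closure and boundary of $S\subseteq\R^n$ are $\inte S$, $\overline S$ and $\partial S$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $t^+=\max\{t,0\}$. The real polynomials on $\R^n$ form $\R[x]$, and the smooth functions with compact support form $C_c^\infty(\R^n)$.

Section~\ref{sec:pre} fixes the setting and proves two standard estimates. Section~\ref{sec:sbc} proves the main theorem. Section~\ref{sec:sdp} applies it to sum-of-squares (SOS) programs, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}

This section states the problem and the assumptions, and lists the tools used later. The system is
\begin{equation}
\label{sde}
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t),
\end{equation}
where $W$ is a $k$-dimensional Wiener process with its usual augmented filtration. We write $X_x$ for the solution starting at $x\in\R^n$. All these solutions are driven by the same $W$. With $a=\sigma\sigma^\top$, the generator is
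\[
\LL f=b^\top\nabla f+\tfrac12\operatorname{tr}(a\nabla^2f).
\]

\begin{assumption}
\label{a1}
The maps $b:\R^n\to\R^n$ and $\sigma:\R^n\to\R^{n\times k}$ are locally Lipschitz. The safe set $\X$ is bounded and open. The target set $\X_r\subset\X$ and the initial set $\X_0\subset\D:=\X\setminus\X_r$ are compact.
\end{assumption}

For a trajectory $X_x$ and an open or closed set $S$, let $T_S=\inf\{t\ge0\mid X_x(t)\in S\}$, with $\inf\emptyset=\infty$. Put $\tau_r=T_{\X_r}$, $\tau_\circ=T_{\inte\X_r}$ and $\tau_\X=T_{\R^n\setminus\X}$. For $x\in\D$, define
\[
\PRA(x)=\PP(\tau_r<\tau_\X),\qquad \Pint(x)=\PP(\tau_\circ<\tau_\X).
\]
The first quantity is the reach-avoid probability. Clearly $\Pint\le\PRA$.

\begin{problem}
For a given $\epsilon\in(0,1)$, certify that $\PRA\ge\epsilon$ on $\X_0$.
\end{problem}

Assumption~\ref{a1} and the next assumption together form the hypotheses of \cite[Theorem~1]{xue}. The next one enters only through Lemma~\ref{lem:boundary}.

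\begin{assumption}
\label{a2}
\leavevmode
\begin{enumerate}
\item The set $\X_r$ has nonempty interior, $\partial\D=\partial\X\cup\partial\X_r$ is a compact $C^{2,\gamma}$ hypersurface for some $\gamma\in(0,1)$, and $\D$ has finitely many components, with pairwise disjoint closures.
\item For some $\lambda>0$, we have $\xi^\top a(x)\xi\ge\lambda|\xi|^2$ for all $x\in\overline\D$ and $\xi\in\R^n$.
\end{enumerate}
\end{assumption}

Multiply $b$ and $\sigma$ by a function in $C_c^\infty(\R^n)$ that equals $1$ near $\overline\X$. This changes neither $\LL$ on $\overline\X$ nor the trajectories up to $\tau_\X$. \emph{From now on we therefore take $b$ and $\sigma$ to be bounded and globally Lipschitz}, with Lipschitz constant $\Lambda$.

We use the following facts from stochastic calculus \cite{ks}. Equation~\eqref{sde} has unique global strong solutions. They form a strong Markov family, and their laws depend Borel measurably on $x$. It\^o's formula gives
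\begin{equation}
\label{dynkin}
\E\big[e^{-\alpha\tau}f(X_x(\tau))\big]=f(x)+\E\int_0^\tau e^{-\alpha t}(\LL f-\alpha f)(X_x(t))\,dt
\end{equation}
for $f\in C^2(\R^n)$, $\alpha>0$ and a bounded stopping time $\tau$, provided that $f$ has compact support or $X_x$ stays in a fixed compact set up to $\tau$. We also use the Burkholder--Davis--Gundy inequality for fourth moments, and Blumenthal's law that an event determined by $W|_{[0,t]}$ for every $t>0$ has probability $0$ or $1$.

One fact from topology is used, only to deduce from Assumption~\ref{a2} that $\D$ lies on one side of its boundary. It is the Jordan--Brouwer theorem: the complement of a compact connected hypersurface in $\R^n$ has two components, and the hypersurface is the boundary of each.

\begin{proposition}
\label{prop}
There is a constant $c>0$, depending only on $b$ and $\sigma$, such that for all $x,y,z\in\R^n$, $s\ge|y|$, $\eta>0$ and $h\in(0,1]$,
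\begin{align}
\E\big[|X_z(h)-X_x(h)+y|^2+s^2\big]&\le e^{ch}\big(|z-x+y|^2+s^2\big),\label{couple}\\
\PP\Big(\sup_{t\le h}|X_z(t)-z|\ge\eta\Big)&\le c\,\eta^{-4}h^2.\label{short}
\end{align}
\end{proposition}

\begin{proof}
Let $Y=X_z-X_x+y$, so that $|X_z-X_x|\le|Y|+s$. By It\^o's formula, $|Y|^2+s^2$ is a martingale plus the integral of a drift that is at most
\[
2\Lambda|Y|(|Y|+s)+\Lambda^2(|Y|+s)^2\le(4\Lambda+2\Lambda^2)(|Y|^2+s^2).
\]
Taking expectations and applying Gronwall's inequality gives \eqref{couple} for every $c\ge4\Lambda+2\Lambda^2$. Since $b$ and $\sigma$ are bounded, the Burkholder--Davis--Gundy inequality gives $\E\sup_{t\le h}|X_z(t)-z|^4\le ch^2$ for $c$ large enough. Markov's inequality then gives \eqref{short}.
\end{proof}

\section{Necessary and Sufficient Barrier-like Conditions}
\label{sec:sbc}

In this section, we prove four short lemmas and then the main theorem. The key step is Lemma~\ref{lem:sup}.

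We start from a discounted value function for a slightly smaller target and a slightly larger unsafe set. For $\eta\in(0,1)$, define the closed sets
\[
A=\{z\mid\dist(z,\R^n\setminus\X_r)\ge3\eta\},\qquad
F=\{z\mid\dist(z,\R^n\setminus\X)\le2\eta\}.
\]
With $c$ from Proposition~\ref{prop} and hitting times taken along $X_z$, let
\[
V_\eta(z)=\E\big[e^{-c\eta T_A}\mathbf 1_{\{T_A<T_F\}}\big],\qquad z\in\R^n.
\]
This function is Borel, takes values in $[0,1]$, and vanishes on $F$.

\begin{lemma}
\label{lem:value}
Under Assumption~\ref{a1}, $\liminf_{\eta\downarrow0}V_\eta(x)\ge\Pint(x)$ for every $x\in\D$. Moreover, if $\dist(z,\overline\D)\le2\eta$ and $h\in(0,1]$, then
\begin{equation}
\label{markov}
V_\eta(z)\le e^{-c\eta h}\,\E\big[V_\eta(X_z(h))\big]+c\,\eta^{-4}h^2 .
\end{equation}
\end{lemma}

\begin{proof}
On the event $\{\tau_\circ<\tau_\X\}$, there is a time $t$ such that $X_x(t)\in\inte\X_r$ and $X_x([0,t])$ is a compact subset of $\X$. For all small $\eta$ we then have $T_A\le t<T_F$, so the integrand defining $V_\eta(x)$ tends to $1$. Fatou's lemma gives the first claim.

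For \eqref{markov}, split the expectation defining $V_\eta(z)$ according to whether $T_A>h$. If $h<T_A<T_F$, the trajectory restarted at time $h$ reaches $A$ at time $T_A-h$, before it reaches $F$. By the Markov property, this event contributes at most $e^{-c\eta h}\E[V_\eta(X_z(h))]$. Every point of $A$ is at distance at least $3\eta$ from $\overline\D$, hence at least $\eta$ from $z$. By \eqref{short}, the event $\{T_A\le h\}$ contributes at most $c\eta^{-4}h^2$.
\end{proof}

Because the coefficients depend on the state, translates of $V_\eta$ need not satisfy \eqref{markov}, and so we cannot mollify yet. The next lemma removes this obstacle.

\begin{lemma}
\label{lem:sup}
Let Assumption~\ref{a1} hold, and let $x_0\in\D$ satisfy $\Pint(x_0)>\epsilon$. Then there are a lower semicontinuous function $u:\R^n\to[0,1]$ with $u(x_0)>\epsilon$ and constants $\alpha,s,M>0$ such that, for all $|y|\le s$ and $h\in(0,1]$,
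\begin{equation}
\label{robust}
\begin{cases}
u(x-y)=0,&\forall x\notin\X,\\
u(x-y)\le e^{-\alpha h}\,\E\big[u(X_x(h)-y)\big]+Mh^2,&\forall x\in\overline\D.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:value}, fix $\eta\in(0,1)$ with $V_\eta(x_0)>\epsilon$. Then fix $s\in(0,\eta)$ so small that $V_\eta(x_0)-(s/\eta)^{2\eta}>\epsilon$. Put $\alpha=c\eta$, $M=c\eta^{-4}$, and
\begin{equation}
\label{supconv}
\varphi(d)=\Big(\frac{|d|^2+s^2}{\eta^2}\Big)^{\eta},\qquad
u(x)=\sup_{z\in\R^n}\big[V_\eta(z)-\varphi(z-x)\big]^+ .
\end{equation}
The function $u$ takes values in $[0,1]$. It is lower semicontinuous because it is a supremum of continuous functions of $x$. The choice $z=x_0$ shows that $u(x_0)>\epsilon$.

Fix $x\in\R^n$ and $|y|\le s$. The right-hand sides in \eqref{robust} are nonnegative, so in the supremum defining $u(x-y)$ we need only consider points $z$ with
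\[
V_\eta(z)-\varphi(z-x+y)>0.
\]
For such a point, $z\notin F$ and $\varphi(z-x+y)<1$. The latter gives $|z-x+y|<\eta$, and hence $|z-x|<2\eta$.

If $x\notin\X$, then $|z-x|<2\eta$ contradicts $z\notin F$. No such $z$ exists, and $u(x-y)=0$.

If $x\in\overline\D$, then \eqref{markov} holds at $z$. Jensen's inequality for the concave function $t\mapsto t^\eta$, together with \eqref{couple}, gives
\[
e^{-\alpha h}\,\E\big[\varphi(X_z(h)-X_x(h)+y)\big]\le\varphi(z-x+y).
\]
Combining these two inequalities and then using the definition of $u$, we obtain
\begin{align*}
V_\eta(z)-\varphi(z-x+y)
&\le e^{-\alpha h}\,\E\Big[V_\eta(X_z(h))-\varphi\big(X_z(h)-(X_x(h)-y)\big)\Big]+Mh^2\\
&\le e^{-\alpha h}\,\E\big[u(X_x(h)-y)\big]+Mh^2 .
\end{align*}
Taking the supremum over $z$ proves \eqref{robust}.
\end{proof}

\begin{remark}
The term $s^2$ in $\varphi$ absorbs the shift $y$. The exponent $\eta$ lowers the growth rate $c$ in \eqref{couple} to the discount rate $c\eta$, which must be small for $V_\eta$ to approach $\Pint$.
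\end{remark}

Next we show that, under Assumption~\ref{a2}, touching the target is almost surely the same as entering its interior. The argument is the classical one for regularity of boundary points.

\begin{lemma}
\label{lem:boundary}
Under Assumptions~\ref{a1} and~\ref{a2}, $\Pint=\PRA$ on $\D$.
\end{lemma}

\begin{proof}
Let $x\in\partial\X_r$. Since $\partial\D$ is locally a graph, there are an open neighborhood $U\subset\X$ of $x$ and a function $\psi\in C^1(\R^n)$ with $\nabla\psi(x)\ne0$ such that $U\cap\partial\D=U\cap\{\psi=0\}$, and such that this set and the two sides $U_\pm=U\cap\{\pm\psi>0\}$ are connected. Each side misses $\partial\D$, so it lies either in $\D$ or in $\X\setminus\overline\D\subset\inte\X_r$. If both sides lay in $\D$, the Jordan--Brouwer theorem would place them in different components of $\D$. Both components would have $x$ in their closure, contrary to Assumption~\ref{a2}. We may therefore choose the sign of $\psi$ so that $U_+\subset\inte\X_r$.

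By the It\^o isometry, $t^{-1/2}\big(X_x(t)-x-\sigma(x)W(t)\big)\to0$ in $L^2$ as $t\downarrow0$. Hence $t^{-1/2}\psi(X_x(t))$ converges in law to a centered Gaussian variable with variance $\nabla\psi(x)^\top a(x)\nabla\psi(x)>0$. As $\PP(X_x(t)\in U)\to1$, it follows that
\[
\PP(\tau_\circ=0)=\lim_{t\downarrow0}\PP(\tau_\circ\le t)\ge\lim_{t\downarrow0}\PP(X_x(t)\in U_+)=\tfrac12 .
\]
By Blumenthal's law, $\tau_\circ=0$ almost surely from every $x\in\partial\X_r$.

A trajectory starting in $\D$ lies on $\partial\X_r$ at time $\tau_r$ whenever this time is finite. The strong Markov property now gives $\tau_\circ=\tau_r$ almost surely.
\end{proof}

The last lemma is Weierstrass's approximation theorem with derivatives. We include its classical proof.

\begin{lemma}
\label{lem:poly}
Let $w\in C_c^\infty(\R^n)$ and let $K$ be compact. There are polynomials that converge to $w$ uniformly on $K$, together with their derivatives of orders one and two.
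\end{lemma}

\begin{proof}
Let $g_t$ be the centered Gaussian density with covariance $tI$. Every derivative of $w$ is bounded and uniformly continuous, so $w*g_t\to w$ uniformly as $t\downarrow0$, and likewise for each derivative. Each $w*g_t$ extends to an entire function on $\mathbb C^n$. Its Taylor polynomials therefore converge to it uniformly on $K$, as do their derivatives.
\end{proof}

We can now prove the main result. The barrier-like condition of \cite{xue}, for $v\in\R[x]$, $\alpha>0$ and $\beta\ge0$, is
\begin{equation}
\label{barrier}
\begin{cases}
v(x)\ge\epsilon+\frac{\beta}{\alpha}(\epsilon-1),&\forall x\in\X_0,\\
\LL v(x)-\alpha v(x)\ge\beta,&\forall x\in\overline\D,\\
v(x)\le1,&\forall x\in\partial\X_r,\\
\alpha v(x)+\beta\le0,&\forall x\in\partial\X.
\end{cases}
\end{equation}
Parts 1 and 3 below together give \cite[Theorem~1]{xue}.

\begin{theorem}
\label{main}
Let Assumption~\ref{a1} hold, and let $\epsilon\in(0,1)$.
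\begin{enumerate}
\item If $v\in\R[x]$, $\alpha>0$ and $\beta\ge0$ satisfy \eqref{barrier}, then $\PRA\ge\Pint\ge\epsilon$ on $\X_0$. If the first inequality in \eqref{barrier} is strict, then $\Pint>\epsilon$ on $\X_0$.
\item If $\Pint>\epsilon$ on $\X_0$, then there is $\alpha>0$ such that, for every $\beta\ge0$, some $v\in\R[x]$ satisfies all four inequalities in \eqref{barrier} strictly.
\item If Assumption~\ref{a2} also holds and $\PRA>\epsilon$ on $\X_0$, then the conclusion of part 2 holds.
\end{enumerate}
\end{theorem}

\begin{proof}
The invertible substitution $q=(\alpha v+\beta)/(\alpha+\beta)$ satisfies $\LL q-\alpha q=\frac{\alpha}{\alpha+\beta}(\LL v-\alpha v-\beta)$. It turns \eqref{barrier} into the equivalent condition
\begin{equation}
\label{normal}
q\ge\epsilon\ \text{ on }\X_0,\qquad
\LL q-\alpha q\ge0\ \text{ on }\overline\D,\qquad
q\le1\ \text{ on }\partial\X_r,\qquad
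q\le0\ \text{ on }\partial\X,
\end{equation}
and strict inequalities correspond to strict inequalities. We work with \eqref{normal}, in which $\beta$ does not appear.

\medskip
\noindent\textbf{1. Sufficiency.}
Let $x_0\in\X_0$ and $\tau=\tau_\circ\wedge\tau_\X$. Before time $\tau$, the trajectory lies in $\X\setminus\inte\X_r$, which is contained in the compact set $\overline\D$. Apply \eqref{dynkin} at time $t\wedge\tau$ and let $t\to\infty$. Since $q$ is bounded on $\overline\D$ and $\alpha>0$, dominated convergence gives
\[
q(x_0)\le\E\big[e^{-\alpha\tau}q(X_{x_0}(\tau))\mathbf 1_{\{\tau<\infty\}}\big].
\]
If $\tau_\circ<\tau_\X$, then $X_{x_0}(\tau)\in\X_r\cap\overline\D\subset\partial\X_r$, and the integrand is at most $1$. Otherwise $\tau=\infty$ or $X_{x_0}(\tau)\in\partial\X$, and the integrand is at most $0$. Thus $q(x_0)\le\Pint(x_0)$, which proves part 1.

\medskip
\noindent\textbf{2. Necessity.}
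Apply Lemma~\ref{lem:sup} at each point of $\X_0$. The resulting sets $\{u>\epsilon\}$ are open, so finitely many of them, given by $u_1,\dots,u_N$, cover $\X_0$. Let $u=\max_iu_i$. Since $0\le u_i\le u$, the function $u$ satisfies \eqref{robust} with $\alpha=\min_i\alpha_i$, $s=\min_is_i$ and $M=\max_iM_i$. The open set $\{u>\epsilon\}$ contains the compact set $\X_0$. After decreasing $s$, we therefore have $u(x-y)>\epsilon$ for all $x\in\X_0$ and $|y|\le s$.

Let $\rho$ be a smooth probability density supported in $\{|y|\le s\}$, and put
\[
w(x)=\int u(x-y)\rho(y)\,dy .
\]
Then $w$ is smooth, $0\le w\le1$, $w>\epsilon$ on $\X_0$, and $w=0$ outside $\X$. In particular, $w\in C_c^\infty(\R^n)$. Integrating the inequality in \eqref{robust} against $\rho$ and using Fubini's theorem gives
\[
\frac{e^{-\alpha h}\,\E[w(X_x(h))]-w(x)}{h}\ge-Mh,\qquad\forall x\in\overline\D,\ h\in(0,1].
\]
By \eqref{dynkin}, the left-hand side tends to $(\LL w-\alpha w)(x)$ as $h\downarrow0$. Hence $\LL w-\alpha w\ge0$ on $\overline\D$.

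By compactness, choose $\delta>0$ with $w-\delta>\epsilon$ on $\X_0$. We also have
\[
(\LL-\alpha)(w-\delta)\ge\alpha\delta\ \text{ on }\overline\D,\qquad
w-\delta\le1-\delta\ \text{ on }\partial\X_r,\qquad
w-\delta=-\delta\ \text{ on }\partial\X .
\]
So $w-\delta$ satisfies \eqref{normal} strictly. The four sets are compact subsets of $\overline\X$, and the coefficients of $\LL$ are bounded. By Lemma~\ref{lem:poly} with $K=\overline\X$, some polynomial $q$ also satisfies \eqref{normal} strictly. For any $\beta\ge0$, the polynomial $v=(1+\beta/\alpha)q-\beta/\alpha$ then satisfies \eqref{barrier} strictly. This proves part 2.

Part 3 follows from part 2 and Lemma~\ref{lem:boundary}.
\end{proof}

\section{Semidefinite Programming Computation}
\label{sec:sdp}

In this section, we pass from Theorem~\ref{main} to SOS programs. The argument is that of \cite[Section~IV]{xue}, and it now applies to degenerate systems as well. Write $K_1,\dots,K_4$ for $\X_0$, $\overline\D$, $\partial\X_r$ and $\partial\X$.

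\begin{assumption}
\label{a3}
The entries of $b$ and $\sigma$, before the cutoff made in Section~\ref{sec:pre}, are polynomials. Each $K_i$ equals $\{x\mid g(x)\ge0,\ \forall g\in G_i\}$ for a finite set $G_i\subset\R[x]$ that contains $R-|x|^2$ for some $R>0$.
\end{assumption}

Let $\mathcal M(G_i)$ be the set of polynomials $p_0+\sum_{g\in G_i}p_g\,g$, where $p_0$ and the $p_g$ are sums of squares. Putinar's theorem \cite{putinar} says that, for $G_i$ as in Assumption~\ref{a3}, every polynomial that is strictly positive on $K_i$ belongs to $\mathcal M(G_i)$. With $\LL$ formed from the polynomial coefficients, the SOS program of \cite{xue} is
\begin{equation}
\label{sos}
\begin{aligned}
v-\epsilon-\tfrac\beta\alpha(\epsilon-1)&\in\mathcal M(G_1),&\qquad \LL v-\alpha v-\beta&\in\mathcal M(G_2),\\
1-v&\in\mathcal M(G_3),& -\alpha v-\beta&\in\mathcal M(G_4).
\end{aligned}
\end{equation}
It is a semidefinite program once $\alpha$ and the degrees are fixed.

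\begin{corollary}
\label{cor}
Let Assumptions~\ref{a1} and~\ref{a3} hold. If \eqref{sos} has a solution with $v\in\R[x]$, $\alpha>0$ and $\beta\ge0$, then $\Pint\ge\epsilon$ on $\X_0$. If $\Pint>\epsilon$ on $\X_0$, then \eqref{sos} has such a solution. If Assumption~\ref{a2} also holds, both statements hold with $\PRA$ in place of $\Pint$.
\end{corollary}

\begin{proof}
Members of $\mathcal M(G_i)$ are nonnegative on $K_i$, so \eqref{sos} implies \eqref{barrier}, and part 1 of Theorem~\ref{main} applies. Conversely, part 2 makes the four polynomials in \eqref{sos} strictly positive on their respective sets, and Putinar's theorem applies. The last claim follows from Lemma~\ref{lem:boundary}.
\end{proof}

\section{Illustrative Examples}
\label{sec:ex}

Two exactly solvable examples show what happens without ellipticity. Both use the planar system
\[
dX_1(t)=dW(t),\qquad dX_2(t)=0,
\]
with $\X=\{|x|<2\}$ and $\X_r=\{|x|\le1\}$. All the assumptions above hold except part 2 of Assumption~\ref{a2}.

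\begin{example}
Let $\X_0=\{(3/2,0)\}$. The first coordinate reaches $1$ before $2$ with probability $1/2$, and it then enters $(-1,1)$ immediately. Thus $\Pint=1/2$ on $\X_0$. For every $\epsilon\in(0,1/2)$, a strict polynomial barrier function exists and \eqref{sos} is feasible. However, the value function $\E[e^{-\alpha\tau_r}\mathbf 1_{\{\tau_r<\tau_\X\}}]$ of \cite{xue} is discontinuous on $\D$: it is positive where $x_2=1$ and zero where $x_2>1$. It therefore cannot be approximated uniformly on $\D$ by polynomials.
\end{example}

\begin{example}
Let $\X_0=\{(\sqrt3/2,1)\}$. The trajectory moves along a line tangent to the target. It reaches the point of tangency $(0,1)$ before $(\sqrt3,1)\in\partial\X$ with probability $1/2$, and it never enters $\inte\X_r$. Thus $\PRA=1/2$ and $\Pint=0$ on $\X_0$. By part 1 of Theorem~\ref{main}, \eqref{barrier} is infeasible for every $\epsilon\in(0,1)$. Hence ellipticity cannot simply be deleted from part 3.
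\end{example}

\section{Conclusion}
\label{sec:con}

We proved the sufficient and necessary barrier-like condition of \cite{xue}, under its original hypotheses, without elliptic regularity theory. The sup-convolution \eqref{supconv} and the estimate \eqref{couple} take the place of the Dirichlet problem. Under Assumption~\ref{a1} alone, the same argument shows that strict polynomial barrier functions exist exactly when $\Pint>\epsilon$ on the initial set. The proof gives no bound on the degree of the polynomial, and obtaining one from the explicit construction is a natural next step.

\end{document}
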